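\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tracking Agglomerative Clustering Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of an agglomerative clustering tree must be rebuilt when data points are inserted and deleted. Dissimilarities are arbitrary numbers in $[0,1]$, and each merge may exceed the smallest available linkage value by $\eps$. For average linkage on at most $n$ points we give a deterministic method that changes $(\eps^{-1}\log n)^{O(1/\eps)}$ parent links per update, amortized. For fixed $\eps$ this is polylogarithmic, and the running time is optimal up to polylogarithmic factors. No assumption on dimension or triangle inequality is needed. Lower bounds locate the limit of such tracking. Average linkage can be tracked with $n^{o(1)}$ changes per update exactly when $\eps=\omega(\log\log n/\log n)$, and complete linkage exactly when $\eps=\omega(1/\log n)$. Single, minimax and Ward's linkages need almost linearly many changes even at a constant tolerance.
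\end{abstract}

\noindent\textbf{Keywords:} Online Clustering, Cluster Tracking, Average Linkage, Homogeneity, Recourse

\section{Introduction}

Agglomerative clustering builds a tree by repeatedly merging the two closest clusters. Every merge depends on the earlier ones, so one new or missing data point can alter the whole tree. Arslan and Koditschek \cite{AK} asked how to follow the tree of a changing dataset without starting over. They proposed a local test, homogeneity, and a procedure that restores it by nearest neighbor interchange (NNI) moves. For single linkage, the homogeneous trees are exactly the batch trees. For the other linkages, their work leaves open whether one can stay close to the batch method while editing only a small part of the tree at each update. This paper answers that question for the five linkages they consider.

\subsection{Contributions of The Paper}

Call a tree \emph{$\eps$-agglomerative} if it can be built by merges that are each within $\eps$ of the best merge then available. We measure the cost of maintaining such a tree by the amortized number of parent links changed per insertion or deletion. Table~\ref{tab:results} collects the results.

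\begin{table}[h]
\centering
\caption{Cost of tracking an $\eps$-agglomerative hierarchy, $\eps\le1/100$. Lower bounds are capped at $\Omega(n)$.}
\label{tab:results}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Linkage & Upper bound & Lower bound & Cost is $n^{o(1)}$ iff\\
\hline\hline
Average & $(\eps^{-1}\log n)^{O(1/\eps)}$ & $(1/\eps)^{\Omega(1/\eps)}$ & $\eps=\omega(\log\log n/\log n)$\\
Complete & $O(3^{1/\eps})$ & $2^{\Omega(1/\eps)}$ & $\eps=\omega(1/\log n)$\\
Ward & $O(n)$ & $\Omega(n/\log^2n)$ & never\\
Single, minimax & $O(n)$ & $\Omega(n)$ & never\\
\hline
\end{tabular}
\end{table}

The main result is the upper bound for average linkage (Theorem~\ref{thm:main}). It covers every bounded dissimilarity, including the cosine dissimilarity in any dimension. The method is deterministic, so updates may depend on its earlier output. It also handles a relative tolerance $1+\eps$ (Corollary~\ref{cor:relative}). The lower bounds hold even for a method that knows all updates in advance.

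The difficulty with average linkage is that deletions cascade. Losing a few points can invalidate a small merge. Removing the affected subtree can invalidate a larger merge, and so on up to the root. We stop the cascade by keeping a record of past merges and reattaching displaced points at an ancestor in that record to which they are close on average. Only a small fraction of any ancestor's points fail this test, however many subtrees have been damaged below it.

We also show that both departures from \cite{AK} are needed. Homogeneity does not imply closeness to the batch method, and NNI moves alone can cost $\Omega(n)$ per update.

\subsection{A Brief Summary of Related Literature}

Incremental methods based on rotations and grafts \cite{PERCH,GRINCH} recover a ground-truth partition under separation assumptions. Jowhari \cite{Jowhari} analyzes NNI-stable trees under the Moseley--Wang objective. These results do not compare the merges of the maintained tree with those of the batch method on arbitrary data.

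Approximate merges are a standard way to accelerate static clustering \cite{ACH,SeqHAC,ParHAC}. The closest earlier work is DynHAC \cite{DynHAC}, which maintains a $(1+\eps)$-approximate average linkage tree down to a similarity threshold. It is fast in experiments, but its worst-case bound for an update is that of a full recomputation. Tseng, Dhulipala and Shun \cite{TDS} prove conditional polynomial lower bounds on the time per edge update in graph clustering. De Man, Dhulipala and Gowda \cite{DDG} update single linkage trees, with insertion time nearly proportional to the number of structural changes. Our question is how small that number can be made. We know of no earlier sublinear bound on it for approximate average linkage with general dissimilarities.

Several of our tools are familiar. Grouping merges by linkage value is used in \cite{ParHAC}. Union by size, partial rebuilding \cite{Overmars} and ignoring small relative changes \cite{GP} are standard in dynamic algorithms. Lemma~\ref{lem:shrink} is a weighted form of greedy peeling \cite{Charikar}.

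\subsection{Organization of The Paper}

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:homogeneity} compares our setting with that of \cite{AK}. Section~\ref{sec:tracking} gives the method for average linkage and its analysis. Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:conclusion} lists open problems. The appendices treat complete and Ward's linkages.

\section{Background \& Notation}
\label{sec:background}

\subsection{Datasets and Linkages}

Data points are labelled elements of a space with a symmetric dissimilarity $d$ taking values in $[0,1]$, with $d(a,a)=0$. We can evaluate $d$ in unit time on any two points, including deleted ones. The dataset starts empty, and an \emph{update} inserts or deletes one point. At most $n\ge4$ points are present at any time.

For disjoint nonempty sets $A,B$, the single, complete and average linkages $\zeta_S,\zeta_C,\zeta_A$ are the minimum, maximum and mean of $d$ over $A\times B$. The minimax and Ward's linkages are
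\[
\zeta_M(A,B)=\min_{a\in A\cup B}\max_{b\in A\cup B}d(a,b),\qquad
\zeta_W(A,B)=\frac{|A||B|}{|A|+|B|}\,\|\mathrm c(A)-\mathrm c(B)\|_2^2 .
\]
For Ward's linkage the data are Euclidean with diameter at most one, and $\mathrm c$ is the centroid.

\subsection{Hierarchies and Relinks}

A \emph{hierarchy} is a rooted binary tree whose leaves are the data points. Its \emph{clusters} are the leaf sets of its subtrees. A \emph{relink} creates a vertex, removes a vertex, or changes the parent of a vertex. Detaching or attaching a subtree takes $O(1)$ relinks. An NNI move swaps a cluster with its parent's sibling, and so replaces exactly one cluster of the tree.

\begin{lemma}\label{lem:disjoint}
If a hierarchy $\sigma$ has $k$ pairwise disjoint clusters that are not clusters of $\tau$, then passing from either tree to the other takes at least $k$ relinks.
\end{lemma}
\begin{proof}
A subtree of $\sigma$ in which no vertex is relinked is also a subtree of $\tau$.
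\end{proof}

\subsection{Approximate Agglomerative Clustering}

A \emph{run} starts from singletons and merges two current clusters at a time until one remains.

\begin{definition}
A run is an \emph{$\eps$-run} for $\zeta$ if every merged pair has linkage at most $\eps$ above the smallest linkage between two current clusters. A hierarchy is \emph{$\eps$-agglomerative} if some $\eps$-run produces it.
\end{definition}

For $\eps=0$ these are the batch hierarchies. A method \emph{tracks $\zeta$ at tolerance $\eps$ with cost $r$} if it holds an $\eps$-agglomerative hierarchy after every update, and makes at most $rT$ relinks during the first $T$ updates for every $T$. Rebuilding the tree has cost $O(n)$.

\section{Homogeneity and NNI Moves}
\label{sec:homogeneity}

A hierarchy is \emph{$\eps$-homogeneous} if $\zeta(A,B)\le\zeta(A,C)+\eps$ whenever $A,B$ are siblings and $C$ is the sibling of $A\cup B$. The criterion of \cite{AK} is the case $\eps=0$. Their argument for batch trees shows that the trees we maintain pass this test.

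\begin{proposition}
For average and complete linkage, an $\eps$-agglomerative hierarchy is $\eps$-homogeneous.
\end{proposition}
\begin{proof}
When $A$ and $B$ merge, $C$ is a union of current clusters $D$, each with $\zeta(A,D)\ge\zeta(A,B)-\eps$. The value $\zeta(A,C)$ is a weighted mean or the maximum of these.
\end{proof}

The converse fails already on a planar grid.

\begin{proposition}
For $n=2^h$ there is a planar dataset of diameter one with a hierarchy that is homogeneous for average linkage with squared Euclidean distance, but not $\eps$-agglomerative for any $\eps<1/6-2/n$.
\end{proposition}
\begin{proof}
Let $e_0,e_1$ be orthonormal. Take the points $\sum_{i=1}^h\pm2^{i/2}e_{i\bmod2}$, and split on the $i$th sign at depth $i$. Suppose that siblings $A,B$ differ in sign $i$, so that $C$ differs from both in sign $i-1$. If $A$ and $B$ have variance $v$, then $C$ has variance $v+2^i$. Average linkage is the sum of the two variances and the squared distance between centroids. Hence
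\[
\zeta_A(A,B)=2v+4\cdot2^i=v+(v+2^i)+3\cdot2^i=\zeta_A(A,C).
\]
The squared diameter lies in $[4n,24n]$. Sibling leaves are at squared distance $4n$, while some pair is at squared distance $8$. After rescaling, the first merge of any run producing this tree exceeds the minimum by at least $1/6-2/n$.
\end{proof}

\begin{proposition}
Tracking average linkage at tolerance $\eps\le1/100$ by NNI moves requires $\Omega(n)$ moves per update, even if a new leaf may be attached anywhere.
\end{proposition}
\begin{proof}
Take a set $B$ of $F=\lfloor n/2\rfloor-1$ points and further points $p,z,b_1,\dots,b_F$. Let $d$ be $0$ within $B$ and between $p$ and $z$, $0.1$ between $p$ and $B$, $0.2$ between $B\cup\{p\}$ and each $b_i$, $0.3$ among the $b_i$, and $1$ otherwise.

Without $z$, every $\eps$-run forms $B$, adds $p$, and then adds the $b_i$ one at a time, each at linkage below $0.25$. So $F$ clusters contain $B\cup\{p\}$ and miss some $b_i$. With $z$, the cluster $\{p,z\}$ forms at linkage $0$ and waits until all $b_i$ have joined $B$, so no such cluster exists. Attaching a leaf does not lower this count, and an NNI move lowers it by at most one. Now insert and delete $z$ repeatedly.
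\end{proof}

\section{Tracking Average Linkage}
\label{sec:tracking}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$, a deterministic method tracks average linkage at tolerance $\eps$ with cost $(\eps^{-1}\log n)^{O(1/\eps)}$. Its amortized time per update is $n\,(\eps^{-1}\log n)^{O(1/\eps)}$.
\end{theorem}

We cut the range of linkage values into $O(1/\eps)$ narrow layers. Each layer merges the clusters delivered by the layer below it. We first solve the problem of a single layer, in which linkage is measured from the bottom of the layer and is therefore nonnegative.

\subsection{The Layer Problem}

A set of \emph{items}, initially empty, undergoes insertions and deletions. Each item $x$ has a fixed positive integer mass $w(x)$, and the total mass present never exceeds $N\ge2$. Any two items that are present together have a fixed \emph{excess} $e(x,y)=e(y,x)\ge0$. We set $e(x,x)=0$. For sets of items write
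\[
E(P,Q)=\sum_{x\in P}\sum_{y\in Q}w(x)w(y)e(x,y),\qquad e(P,Q)=\frac{E(P,Q)}{w(P)w(Q)} .
\]
We will often use that $E(P,Q)$ cannot increase when $P$ or $Q$ shrinks.

The task is to maintain a forest of binary trees on the items. Each tree carries a name, and names are not reused. The \emph{turnover} is the total mass that enters or leaves named trees, counted with multiplicity. It governs the work passed to the next layer.

\begin{proposition}\label{prop:layer}
Let $K=2^{12}$. A deterministic method maintains a forest such that, after every operation,
\begin{enumerate}
\item[(a)] $e(P,Q)\le K$ for all siblings $P,Q$;
\item[(b)] $e(P,Q)\ge1$ for the leaf sets $P,Q$ of any two distinct trees.
\end{enumerate}
If the total inserted mass is $W$, it makes $O(W\log^2N)$ relinks and has turnover $O(W\log N)$.
\end{proposition}

It is essential that $K$ does not depend on $N$, since the number of layers will be proportional to $K$.

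\subsection{Records and Hosts}

An item receives a fresh \emph{ticket} when it is inserted, and again whenever it is \emph{released} from its tree. Tickets inherit the masses and excesses of their items. A ticket is \emph{live} until its item is deleted or released, and is then marked \emph{deleted} or \emph{released} accordingly. We identify each present item with its live ticket.

Behind each tree of the forest stands a \emph{record}, a binary tree whose leaves are tickets. A fresh ticket is a record by itself, and two records can be joined under a new root. Records are never restructured, and they keep tickets that are no longer live. We speak of \emph{nodes} of records and \emph{vertices} of the forest. For a node $v$, let
\begin{itemize}
\item $m(v)$ be the mass of all tickets under $v$;
\item $q(v)$ be the mass of the deleted tickets under $v$;
\item $M(v)$ be the set of tickets under $v$ that were live when $v$ was created.
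\end{itemize}
Only $q(v)$ changes with time, and it never decreases. A ticket $z\in M(v)$ \emph{fits} $v$ if
\begin{equation}\label{eq:fit}
E(\{z\},M(v))\le 8\,w(z)\,m(v).
\end{equation}

The \emph{rank} of $v$ is $\lfloor\log_2m(v)\rfloor$. A \emph{checkpoint} is a node that has a parent of larger rank.

\begin{definition}
A checkpoint $v$ is \emph{worn} if $q(v)\ge m(v)/32$. A node is \emph{sound} if neither it nor any ancestor is a worn checkpoint. A worn checkpoint with a sound parent is \emph{patched} if $q(v)<m(v)/8$, and \emph{void} otherwise. The \emph{hosts} are the sound and the patched nodes.
\end{definition}

The \emph{home} of a live ticket is the lowest host that it fits on its path to the root, starting with the ticket itself. A ticket without a home will be released. For a host $v$, let $A(v)$ be the set of live tickets whose home is $v$ or a descendant of $v$. We maintain a tree $\tau(v)$ on $A(v)$ as follows. To \emph{append} a ticket to a tree means to join the two under a new root.

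\begin{itemize}
\item If $v$ is a sound leaf, $\tau(v)$ is that ticket.
\item If $v$ is a sound interior node, take the trees of those children that are hosts, and join them if there are two. Then append the tickets with home $v$, in any order.
\item If $v$ is patched, $\tau(v)$ is the tree described in Section~\ref{sec:patch}.
\end{itemize}

The forest consists of the trees $\tau(v)$ of the roots of the records. Table~\ref{tab:layer} gives the update rule.

\begin{table}[t]
\centering
\caption{Maintaining One Layer}
\label{tab:layer}
\smallskip
\fbox{\begin{minipage}{0.93\textwidth}
\begin{enumerate}
\item To insert an item, give it a fresh ticket.
\item To delete an item, mark its ticket deleted. Let $r$ be the root of its record.
\begin{enumerate}
\item If $q(r)\ge m(r)/128$, release all live tickets of the record and discard it.
\item Otherwise, update the hosts, release every live ticket without a home, and update the trees $\tau(v)$.
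\end{enumerate}
Give each released item a fresh ticket.
\item After either operation, while two trees have leaf sets with $e(P,Q)<1$, join their records under a new node and their trees under a new vertex. The result keeps the name of a tree whose record had the larger mass $m$.
\end{enumerate}
\end{minipage}}
\end{table}

\begin{lemma}\label{lem:record}
Every node satisfies $E(M(v),M(v))\le m(v)^2$. Every sound node satisfies $q(v)<m(v)/16$.
\end{lemma}
\begin{proof}
The first claim is trivial for a leaf. If $v$ has children $c,c'$, then $M(v)=P\cup Q$ with $P\subseteq M(c)$ and $Q\subseteq M(c')$. By Step 3,
\begin{equation}\label{eq:cross}
E(P,Q)<m(c)\,m(c').
\end{equation}
Induction gives $E(M(v),M(v))\le(m(c)+m(c'))^2$.

For the second claim, let $u$ be the highest node of the same rank as $v$ on the path from $v$ to the root. It is either a checkpoint that is not worn, or the root, for which Step 2(a) ensures $q(u)<m(u)/128$. Thus $q(v)\le q(u)<m(u)/32<m(v)/16$.
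\end{proof}

The next lemma is the reason that deletions do not cascade.

\begin{lemma}\label{lem:half}
For every host $v$, the live tickets that fit $v$ have mass at least $m(v)/2$. In particular, $w(A(v))\ge m(v)/2$.
\end{lemma}
\begin{proof}
We bound the mass of three kinds of tickets under $v$.

\emph{Deleted tickets} have mass below $m(v)/8$, by Lemma~\ref{lem:record} or by the definition of a patched node.

\emph{Tickets released before $v$ was created} have mass at most $m(v)/4$. Indeed, a sound live leaf is its own home, so every released ticket lies under a worn checkpoint. The maximal worn checkpoints have disjoint subtrees. When $v$ was created, their total mass was therefore at most $32q(v)$. At that time $q(v)<m(v)/128$, because both joined records satisfied this inequality.

\emph{Tickets of $M(v)$ that do not fit $v$} have mass at most $m(v)/8$, by \eqref{eq:fit} and Lemma~\ref{lem:record}.

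A worn checkpoint stays worn, and $q$ never decreases. Hence $v$ has been a host ever since its creation, and no ticket that fits $v$ has been released in that time. So every ticket under $v$ outside the three kinds is live and fits $v$.
\end{proof}

Roots are sound, so the records have total mass at most $2N$.

\begin{lemma}\label{lem:sound}
At a sound node the tree $\tau(v)$ is well defined, and each merge added at $v$ has excess at most $32$.
\end{lemma}
\begin{proof}
A sound leaf is live by Lemma~\ref{lem:half}. Let $v$ have children $c,c'$ with $m(c)\ge m(c')$. Each child is sound, patched or void. Since $q(c)<m(v)/16\le m(c)/8$, the child $c$ is a host.

If $c'$ is also a host, then \eqref{eq:cross} and Lemma~\ref{lem:half} give $e(A(c),A(c'))\le4$. A ticket with home $v$ is appended to a subset of $M(v)$ that contains $A(c)$, and so has mass at least $m(v)/4$. By \eqref{eq:fit}, this merge has excess at most $32$.
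\end{proof}

\subsection{Patches}
\label{sec:patch}

A patched node $v$ has no hosts below it, so $A(v)$ is the set of live tickets that fit $v$. While $v$ is patched, this set changes only by deletions. We build its tree from scratch, in a form that tolerates those deletions.

For a nonempty set $G$ of live tickets, define its \emph{density} and the \emph{degree} of $z\in G$ by
\[
\rho(G)=E(G,G)/w(G)^2,\qquad \deg_G(z)=E(\{z\},G)/w(z).
\]
To \emph{shrink} $G$, return a single ticket of mass at least $w(G)/4$ if there is one. Otherwise, repeatedly remove a ticket of largest degree in the remaining set, until the remaining mass is at most $3w(G)/4$, and return what remains.

\begin{lemma}\label{lem:shrink}
In the second case the result $G'$ satisfies $w(G')>w(G)/2$ and $\rho(G')\le\rho(G)$. Moreover, $\deg_{G'}(z)\le2\rho(G)w(G)$ for all $z\in G'$.
\end{lemma}
\begin{proof}
The mass bound holds because each ticket has mass below $w(G)/4$.

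In a set of mass $w$ and density $\rho$, the mass-weighted mean degree is $\rho w$. Removing a ticket $z$ of largest degree lowers the total $E$ by $2w(z)\deg(z)\ge2w(z)\rho w$. What remains is at most $\rho w^2-2\rho\,w\,w(z)\le\rho\,(w-w(z))^2$, so the density does not rise.

Degrees never rise either. If the last claim failed, every removed ticket would have had degree above $2\rho(G)w(G)$ at its removal. The removed mass is at least $w(G)/4$, so $E$ would have fallen by more than $\rho(G)w(G)^2=E(G,G)$. This is impossible.
\end{proof}

Let $\lambda=\lceil\log_{4/3}N\rceil+2$. When $v$ becomes patched, set $G_0=A(v)$ and shrink repeatedly until the first case occurs. This gives \emph{cores}
\[
G_0\supseteq G_1\supseteq\dots\supseteq G_k,\qquad |G_k|=1.
\]
The tree $\tau(v)$ starts from $G_k$, appends the tickets of $G_{k-1}\setminus G_k$, then those of $G_{k-2}\setminus G_{k-1}$, and so on.

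Deleted tickets are removed from all cores. For $j\ge1$, let $b_j$ be the mass of $G_j$ when it was built, and call $G_j$ \emph{stale} once it has lost mass at least $b_j/\lambda$. If a deletion makes some core stale, take the least such $j$ and rebuild $G_j,G_{j+1},\dots$ by shrinking the current $G_{j-1}$. Each shrinking step but the last reduces mass by a quarter or more, so $k\le\lambda$ at all times.

\begin{lemma}\label{lem:patch}
Every merge in the tree of a patched node has excess at most $K$. Once built, the tree is maintained with $O(\lambda^2)$ relinks per unit of deleted mass, amortized.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:record} and \ref{lem:half} give $\rho(G_0)\le4$ at all times. Shrinking does not raise density. Deletions raise the density of a core that is not stale by a factor of at most $(1-1/\lambda)^{-2}$. By induction on $j$,
\[
\rho(G_j)\le4(1-1/\lambda)^{-2j}\le64 .
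\]
A core that is not stale also retains at least half of its mass $b_j$.

A ticket $z\in G_j\setminus G_{j+1}$ is appended to a set between $G_{j+1}$ and $G_j$, so its merge has excess at most $\deg_{G_j}(z)/w(G_{j+1})$. Let $1\le j<k$. Then $G_j$ was obtained from a set of mass below $2b_j$, and Lemma~\ref{lem:shrink} gives $\deg_{G_j}(z)\le256\,b_j$. Further, $w(G_{j+1})\ge b_{j+1}/2\ge b_j/16$. So the excess is at most $2^{12}$. For $j=0$, the degree is at most $8m(v)$ by \eqref{eq:fit}, and $w(G_1)\ge m(v)/16$. So the excess is at most $128$.

Rebuilding from $G_{j-1}$ rearranges only the tickets of $G_{j-1}$, whose mass is at most $4b_j$. Charge these $O(b_j)$ relinks to the mass, at least $b_j/\lambda$, deleted from $G_j$ since it was built. A deleted ticket is charged by at most $\lambda$ cores.
\end{proof}

\subsection{Proof of the Layer Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
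Property (a) follows from Lemmas~\ref{lem:sound} and \ref{lem:patch}. Property (b) holds when Step 3 ends, and it does end because each join lowers the number of trees.

\emph{Tickets.} Consider a record, with root $r$, at the time it is discarded or at the end of the sequence. In the first case its whole mass is at most $128q(r)$. In the second case its released tickets lie under worn checkpoints and have mass at most $32q(r)$. Every ticket belongs to exactly one such record, and the deleted tickets have total mass at most $W$. So the released mass is at most $128W$, and all tickets ever issued have mass at most $129W$.

\emph{Turnover.} When a live ticket passes from one name to another, the mass of its record at least doubles. This happens at most $\log_2(2N)$ times per ticket, so the turnover is $O(W\log N)$.

\emph{Relinks.} Adding and removing leaves, joining trees and discarding records cost $O(W)$ in total. Homes change only when a checkpoint $v$ becomes patched or void, and then only for tickets under $v$. Placing these tickets anew, including building a patch, takes $O(m(v))$ relinks, and $m(v)\le32q(v)$. This happens at most twice per checkpoint. The checkpoints above a ticket have distinct ranks, so the sum of $q(v)$ over all checkpoints is $O(W\log N)$. Finally, maintaining patches costs $O(W\log^2N)$ by Lemma~\ref{lem:patch}.
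\end{proof}

\subsection{Stacking the Layers}

A tree of one layer becomes an item of the next. Since items must not change, we represent the tree by a snapshot that is renewed only after a noticeable change.

For nonempty multisets $\mu,\nu$ of points, let $|\mu|$ be the cardinality, $\|\mu-\nu\|$ the $\ell_1$ distance between multiplicities, and $d(\mu,\nu)$ the mean dissimilarity. For a set $X$, the corresponding multiset is $\one_X$. We have
\begin{equation}\label{eq:perturb}
|d(\mu,\nu)-d(\mu',\nu)|\le\|\mu-\mu'\|/|\mu| .
\end{equation}
To see this, note that $f(a)=d(\one_{\{a\}},\nu)-d(\mu',\nu)$ lies in $[-1,1]$. It sums to $0$ over $\mu'$, and to $|\mu|\,(d(\mu,\nu)-d(\mu',\nu))$ over $\mu$.

\begin{proposition}\label{prop:stack}
Let $s_1\ge0$ be a lower bound on the dissimilarity of distinct data points. Let $g_1,\dots,g_L\in(0,1]$ and $s_{\ell+1}=s_\ell+g_\ell/2$, and suppose that $s_L+g_L>1$. Put $g=\min_\ell g_\ell$. With $(g^{-1}L\log n)^{O(L)}$ amortized relinks per update, one can maintain a hierarchy produced by a run of $L$ phases, where during phase $\ell$
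\begin{enumerate}
\item[(i)] all pairs of current clusters have average linkage at least $s_\ell-g$;
\item[(ii)] all merged pairs have average linkage at most $s_\ell+Kg_\ell+g$.
\end{enumerate}
\end{proposition}

\begin{table}[t]
\centering
\caption{Tracking Average Linkage}
\label{tab:stack}
\smallskip
\fbox{\begin{minipage}{0.93\textwidth}
Run $L$ copies of Table~\ref{tab:layer}, with $N=2n$, and let $\eta=g/(4L)$. Each item $x$ has a fixed multiset $\mu_x$ of points, its \emph{snapshot}. For a set $P$ of items let $\mu_P=\sum_{x\in P}\mu_x$. In layer $\ell$,
\[
w(x)=|\mu_x|,\qquad e(x,y)=\bigl(d(\mu_x,\mu_y)-s_\ell\bigr)/g_\ell\quad(x\ne y).
\]
The items of layer $1$ are the data points. Layer $\ell+1$ has one item for each named tree of layer $\ell$. Apply each update to layer $1$. Then, for $\ell=1,\dots,L-1$:
\begin{enumerate}
\item Delete from layer $\ell+1$ every item $x$ whose tree no longer exists, or has a leaf set $R$ with $\|\mu_R-\mu_x\|>\eta|\mu_x|$.
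\item For each tree of layer $\ell$ that has no item, insert one with snapshot $\mu_R$, where $R$ is its leaf set.
\end{enumerate}
The hierarchy is obtained by replacing each item above layer $1$ with its tree.
\end{minipage}}
\end{table}

\begin{proof}
Use the method of Table~\ref{tab:stack}. For disjoint sets of items in layer $\ell$,
\begin{equation}\label{eq:scale}
d(\mu_P,\mu_Q)=s_\ell+g_\ell\,e(P,Q).
\end{equation}
We first check, by induction on the layer, that Proposition~\ref{prop:layer} applies.

\emph{Excesses are nonnegative.} This is clear in layer $1$. In layer $\ell+1$, deletions precede insertions. So any two items that are present together are both present at the end of the previous update or at the end of the current one. At that moment their trees have leaf sets $R,R'$ with $d(\mu_R,\mu_{R'})\ge s_\ell+g_\ell$, by property (b). By \eqref{eq:perturb}, their snapshots have mean dissimilarity at least $s_\ell+g_\ell-2\eta\ge s_{\ell+1}$.

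\emph{Snapshots are accurate.} At the end of an update, let $X(x)$ be the set of data points below item $x$. If $\|\one_{X(y)}-\mu_y\|\le\delta|\mu_y|$ for all items of one layer, then the same holds in the next layer with $\delta(1+\eta)+\eta$ in place of $\delta$. Hence every item satisfies
\begin{equation}\label{eq:accurate}
\|\one_{X(x)}-\mu_x\|\le\bigl((1+\eta)^L-1\bigr)|\mu_x|\le\tfrac g2\,|\mu_x| .
\end{equation}
In particular $|\mu_x|\le2|X(x)|$, so the mass present in a layer never exceeds $2n$.

\emph{The run.} Since $s_L+g_L>1$, property (b) leaves only one tree in layer $L$. In phase $\ell$, perform the merges of layer $\ell$ in any bottom-up order. The current clusters then correspond to disjoint sets of items of that layer. By \eqref{eq:perturb} and \eqref{eq:accurate}, their true linkages differ from \eqref{eq:scale} by at most $g$. Now (i) follows from $e\ge0$, and (ii) from property (a).

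\emph{The cost.} Let $W_\ell$ be the mass inserted into layer $\ell$ during $T$ updates, so that $W_1\le T$. The first snapshot of a named tree has mass at most the turnover of that tree so far. A renewed snapshot has mass
\[
|\mu_R|\le|\mu_x|+\|\mu_R-\mu_x\|\le(1+1/\eta)\,\|\mu_R-\mu_x\|,
\]
and $\|\mu_R-\mu_x\|$ is at most the turnover of the tree since its previous snapshot. Thus $W_{\ell+1}=O(\eta^{-1}\log n)\,W_\ell$. Each relink in a layer, and each change of the link between a tree and its item, causes $O(1)$ relinks in the hierarchy. The total is $O(\log^2n)\sum_\ell W_\ell\le(g^{-1}L\log n)^{O(L)}\,T$.
\end{proof}

\begin{proof}[Proof of the cost bound in Theorem~\ref{thm:main}]
Take $s_1=0$, all $g_\ell=g=\eps/(K+2)$, and $L=\lceil2/g\rceil$. By (i) and (ii), every merge is within $(K+2)g=\eps$ of the minimum.
\end{proof}

\subsection{A Brief Discussion of Computational Properties}

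We now prove the time bound of Theorem~\ref{thm:main}. Each layer stores the excesses between the items named in its records, and the totals $E(P,Q)$ between its trees.

Computing the excesses of a new item $x$ takes time $O(w(x)N)$. The totals are updated in time $O(N)$ per join and per ticket added or removed. Step 3 of Table~\ref{tab:layer} needs to examine only trees that have changed, at $O(N)$ each. Shrinking a set $G$ takes time $O(|G|^2)$.

To find the home of a ticket $z$, observe that any other ticket $y$ of its record belongs to $M(v)$ for a consecutive, possibly empty, range of ancestors $v$ of $z$. The range runs from their lowest common ancestor to the last ancestor created while $y$ was live. Binary search and prefix sums therefore evaluate \eqref{eq:fit} for all ancestors in time $O(N\log N)$.

The remaining bookkeeping takes time $O(N)$ per relink, and $O(N)$ per layer and update. So layer $\ell$ uses time $O((W_\ell+T)N\log^3N)$, which completes the proof of Theorem~\ref{thm:main}.

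The factor $n$ cannot be avoided for general dissimilarities and $\eps<1/2$. Insert $n$ points and answer every evaluation with $1$. Any pair that was not evaluated could be the only pair at dissimilarity $1/2$, and would then have to be siblings. A deterministic method must therefore evaluate all but $n/2$ of the pairs.

\subsection{Application: Relative Tolerance}

Unequal layers give multiplicative guarantees. The second part below is the guarantee maintained by DynHAC \cite{DynHAC}.

\begin{corollary}\label{cor:relative}
Let $\eps\in(0,1]$ and $\Delta\ge2$. Each of the following can be maintained for average linkage with $(\eps^{-1}\Delta\log n)^{O(\eps^{-1}\log\Delta)}$ amortized relinks per update, and $n$ times as much time.
\begin{enumerate}
\item If distinct points have $d\ge1/\Delta$: a hierarchy built by merges whose linkage is within a factor $1+\eps$ of the current minimum.
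\item For arbitrary similarities $1-d$: a hierarchy built by merges whose average similarity is within a factor $1+\eps$ of the current maximum, as long as that maximum is at least $1/\Delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\kappa=\eps/(2K+4)$. For the first part take $s_1=1/\Delta$ and $g_\ell=\kappa s_\ell$, stopping as soon as $s_\ell+g_\ell>1$. The factor is at most $(1+(K+1)\kappa)/(1-\kappa)\le1+\eps$.

For the second part take $s_1=0$ and $g_\ell=\kappa(1-s_\ell)$ while $1-s_\ell\ge1/(2\Delta)$, followed by one layer with $g_L=1$. Before the last phase, the factor is at most $(1+\kappa)/(1-(K+1)\kappa)\le1+\eps$. In the last phase, all similarities are at most $1-s_L+g<1/\Delta$.

In both cases $L=O(\eps^{-1}\log\Delta)$ and $g=\Omega(\eps/\Delta)$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Each lower bound uses two datasets that differ in a \emph{switch}, and shows that every admissible hierarchy of one is far from every admissible hierarchy of the other. Repeatedly inserting and deleting the switch then bounds the cost of any method, whether online or not.

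\subsection{Average Linkage}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following hold for $\eps\le1/100$.
\begin{enumerate}
\item Tracking average linkage at tolerance $\eps$ has cost $\Omega(\min\{n,(1/\eps)^{c/\eps}\})$, even for metrics.
\item For $\Delta\ge4$, the first task of Corollary~\ref{cor:relative} has cost $\Omega(\min\{n,(\Delta/\eps)^{c\,\eps^{-1}\log\Delta}\})$.
\end{enumerate}
\end{theorem}

The second bound matches Corollary~\ref{cor:relative} up to the constant in the exponent whenever $\Delta\ge\log n$.

\begin{proof}
Fix numbers $0\le a_0<\dots<a_{h+1}\le1/2$, put $u_j=(a_{j+1}-a_j)/5$, and let $F\ge1$ be an integer with $F+1\le1/(8u_j)$ for all $j$. Call a run \emph{careful} if, whenever the minimum linkage lies in $[a_j,a_{j+1})$, the merged pair exceeds it by less than $u_j$.

\emph{Construction.} Arrange gadgets in an $F$-ary tree with depths $1,\dots,h$. A gadget has an input point $p$, and owns a block $B$ of $F$ points and points $b_1,\dots,b_F,c_1,\dots,c_F$. The $c_i$ are the inputs of its children. The input of the root is the switch. At depth $j$ the dissimilarities are
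\[
\begin{array}{c|c|c|c|c}
\text{within }B & p\text{ to }B & b_i\text{ to }B & b_i\text{ to }c_i & b_i\text{ to }b_{i'}\\ \hline
a_0 & a_j & a_j+u_j & a_j+4u_j & a_{j+1}
\end{array}
\]
and all other pairs are at dissimilarity $1$.

A careful run first assembles all blocks. We claim that it then proceeds in stages $j=1,\dots,h$. At the start of stage $j$, each gadget of depth at least $j$ consists of its block and singletons. The inputs at depth $j$ are either all \emph{free} (singletons) or all \emph{taken} (absent, or merged in an earlier stage). The clusters completed in earlier stages have linkage at least $1/2$ to all others. Averaging preserves this bound, so those clusters play no further part in any stage.

\emph{Free inputs.} The pairs $(\{p\},B)$ have linkage $a_j$ and all other pairs at least $a_j+u_j$, so these merges come first. Afterwards
\[
\zeta_A(B\cup\{p\},\{b_i\})=a_j+u_j+\frac{1-a_j-u_j}{F+1}\ge a_{j+1}.
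\]
The only pairs left below $a_{j+1}$ are the pairs $(\{b_i\},\{c_i\})$, at $a_{j+1}-u_j$, and all of them merge. Every other point is at dissimilarity $1$ from $b_i$ or from $c_i$, so $\{b_i,c_i\}$ has linkage at least $1/2$ to every cluster. The cluster $B\cup\{p\}$ has linkage $1$ to everything except these pairs and clusters of earlier stages. The next inputs are taken.

\emph{Taken inputs.} Suppose that $B$ has absorbed $k<F$ of the $b_i$. Its linkage to each remaining one is $a_j+u_j+4u_jk/(F+k)<a_j+3u_j$. Its linkage to each $c_i$ is at least $1/2$, also for $k=F$, because $B$ makes up at least half of the cluster. All pairs other than these absorptions have linkage at least $a_j+4u_j$. So every $b_i$ joins its block, and the result has linkage at least $1/2$ to all clusters. The next inputs are free.

This proves the claim. The two cases alternate with depth, and the switch exchanges them everywhere. Thus each $\{b_i,c_i\}$ is a cluster in exactly one of the two hierarchies. At least half of these pairs belong to the same hierarchy, and Lemma~\ref{lem:disjoint} gives $\Omega(F^h)$ relinks. The argument applies equally to any set of gadgets closed under taking parents. Keeping as many gadgets as $n$ points allow, and lowering $F$ if $n\le3F$, gives $\Omega(\min\{n,F^h\})$.

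\emph{Parameters.} For the first part take $a_j=15\eps j$, $h=\lfloor1/(30\eps)\rfloor-1$ and $F=\lfloor1/(24\eps)\rfloor-1$. Replace $d$ by $(1+d)/2$ on distinct points, which gives a metric. An $\eps$-run for this metric is a $2\eps$-run for $d$, and is careful because $u_j=3\eps$.

For the second part take $a_j=(1-5\eps)^{-j}/\Delta$, so that $u_j=\eps a_{j+1}$ and every $(1+\eps)$-approximate run is careful. Take $h$ maximal with $a_{h+1}\le\Delta^{-1/2}$, and $F=\lfloor\sqrt\Delta/(8\eps)\rfloor-1$.
\end{proof}

\begin{corollary}
Average linkage can be tracked at tolerance $\eps=\eps(n)$ with cost $n^{o(1)}$ if and only if $\eps=\omega(\log\log n/\log n)$.
\end{corollary}
\begin{proof}
If the condition holds, then $\eps^{-1}\log(\eps^{-1}\log n)=o(\log n)$, and Theorem~\ref{thm:main} applies. Otherwise $\eps^{-1}\log(1/\eps)=\Omega(\log n)$ along an infinite sequence of $n$, and Theorem~\ref{thm:lower} applies.
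\end{proof}

\subsection{The Other Linkages}

\begin{theorem}\label{thm:others}
Let $\eps\le1/100$.
\begin{enumerate}
\item Tracking single or minimax linkage has cost $\Omega(n)$, even for metrics.
\item Complete linkage can be tracked with $O(3^{1/\eps})$ relinks in every update. Tracking it has cost $\Omega(\min\{n,2^{1/(12\eps)}\})$, even for metrics.
\item Tracking Ward's linkage has cost $\Omega(n/\log^2n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part take $\lfloor(n-1)/2\rfloor$ pairs of points, at distance $3/4$ within a pair and $1$ otherwise. The switch is at distance $1/2$ from all of them. Without the switch, every pair becomes a cluster. With it, the cluster containing the switch has linkage $1/2$ to every singleton, so it takes part in every merge and no pair becomes a cluster. Now apply Lemma~\ref{lem:disjoint}. The other two parts are proved in Appendices~\ref{app:complete} and \ref{app:ward}.
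\end{proof}

\section{Conclusions}
\label{sec:conclusion}

At any fixed tolerance, an average linkage hierarchy over a bounded dissimilarity can follow its data with polylogarithmically many edits per update (Theorem~\ref{thm:main}). The tree stays approximately homogeneous, and all of its merges are nearly greedy with respect to the whole dataset. Complete linkage can be tracked too. Single linkage, for which the theory of \cite{AK} is strongest, cannot (Theorem~\ref{thm:others}).

The constants in our method are large, and we make no claim about its practical speed. Three questions remain. The first is whether, for fixed $\eps$, the cost for average linkage can be made independent of $n$. The second is whether the amortized bound can be made to hold for every update. The third is whether sufficient statistics, as used in \cite{AK} for the cosine dissimilarity, can bring the update time below linear.

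\begin{thebibliography}{99}
\bibitem{ACH} A.~Abboud, V.~Cohen-Addad, and H.~Houdrouge. Subquadratic high-dimensional hierarchical clustering. In \emph{NeurIPS}, 2019.
\bibitem{AK} O.~Arslan and D.~E. Koditschek. Anytime hierarchical clustering. arXiv:1404.3439, 2014.
\bibitem{Charikar} M.~Charikar. Greedy approximation algorithms for finding dense components in a graph. In \emph{APPROX}, 2000.
\bibitem{DDG} Q.~De~Man, L.~Dhulipala, and K.~N. Gowda. Fully-dynamic parallel algorithms for single-linkage clustering. arXiv:2506.18384, 2025.
\bibitem{SeqHAC} L.~Dhulipala, D.~Eisenstat, J.~{\L}acki, V.~Mirrokni, and J.~Shi. Hierarchical agglomerative graph clustering in nearly-linear time. In \emph{ICML}, 2021.
\bibitem{ParHAC} L.~Dhulipala, D.~Eisenstat, J.~{\L}acki, V.~Mirrokni, and J.~Shi. Hierarchical agglomerative graph clustering in poly-logarithmic depth. In \emph{NeurIPS}, 2022.
\bibitem{GP} M.~Gupta and R.~Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. In \emph{FOCS}, 2013.
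\bibitem{Jowhari} H.~Jowhari. Hierarchical clustering via local search. arXiv:2405.15983, 2024.
\bibitem{PERCH} A.~Kobren, N.~Monath, A.~Krishnamurthy, and A.~McCallum. A hierarchical algorithm for extreme clustering. In \emph{KDD}, 2017.
\bibitem{GRINCH} N.~Monath, A.~Kobren, A.~Krishnamurthy, M.~Glass, and A.~McCallum. Scalable hierarchical clustering with tree grafting. In \emph{KDD}, 2019.
\bibitem{Overmars} M.~H. Overmars. \emph{The Design of Dynamic Data Structures}. Springer, 1983.
\bibitem{TDS} T.~Tseng, L.~Dhulipala, and J.~Shun. Parallel batch-dynamic minimum spanning forest and the efficiency of dynamic agglomerative graph clustering. In \emph{SPAA}, 2022.
\bibitem{DynHAC} S.~Yu, L.~Dhulipala, J.~{\L}acki, and N.~Parotsidis. DynHAC: Fully dynamic approximate hierarchical agglomerative clustering. arXiv:2501.07745, 2025.
\end{thebibliography}

\appendix

\section{Tracking Analysis for Complete Linkage}
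\label{app:complete}

\paragraph{Upper bound.}
Use layers $\ell=1,\dots,\lceil1/\eps\rceil$. The items of layer $1$ are the data points, and those of layer $\ell+1$ are the point sets of the trees of layer $\ell$. In layer $\ell$ we keep two invariants. Any two items of one tree have complete linkage at most $\ell\eps$, and any two trees have complete linkage above $\ell\eps$.

An insertion creates a tree with one leaf, and a deletion removes a leaf from one tree. If the affected tree is now within $\ell\eps$ of some other tree, join the two. The union contains an unaffected tree, so it is farther than $\ell\eps$ from all others, and both invariants hold again. This takes $O(1)$ relinks and causes at most two deletions and one insertion in the next layer. An update therefore costs $O(3^{1/\eps})$.

The last layer has a single tree. Perform the merges layer by layer. During layer $\ell$, all linkages are at least $(\ell-1)\eps$ and all merges have linkage at most $\ell\eps$, so this is an $\eps$-run.

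\paragraph{Lower bound.}
Arrange gadgets in a complete binary tree with depths $0,\dots,h-1$. A gadget has an input $p$ and owns points $a,b,c$. The points $b$ and $c$ are the inputs of its children, and the input of the root is the switch. At depth $j$, draw an edge $pa$ of index $3j$, an edge $ac$ of index $3j+1$, and edges $pb$ and $ab$ of index $3j+2$.

The \emph{intended run} treats the depths in order:
\begin{itemize}
\item If $p$ is a singleton, it forms $\{p,a\}$ and then $\{p,a,b\}$, leaving $c$ a singleton.
\item If $p$ is absent or already merged, it forms $\{a,c\}$, leaving $b$ a singleton.
\end{itemize}
Changing the state of $p$ changes the states of both $b$ and $c$. So in every gadget, $\{a,c\}$ is a cluster for exactly one position of the switch.

Give an edge of index $i$ length $1/2+2\eps i$, and all other pairs length $1$, where $h\le1/(12\eps)$. This is a metric. Distinct complete linkage values differ by at least $2\eps$, so every $\eps$-run is exactly greedy. A merge at linkage below $1$ must form a clique of the graph, and going through the indices in order yields the intended run. Lemma~\ref{lem:disjoint} gives $\Omega(2^h)$ relinks on fewer than $3\cdot2^h$ points. Take $h$ as large as $\eps$ and $n$ allow. \qed

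\section{Tracking Analysis for Ward's Linkage}
\label{app:ward}

Use the graph of Appendix~\ref{app:complete}. Give an edge of index $i$ the weight $\omega_i=1-i\sigma$, where $\sigma=1/(30h)$, and let $H$ be the weighted adjacency matrix. No point has more than four neighbors, so $(I+H/4)/2$ is positive semidefinite. It is the Gram matrix of points with squared distances $1-H_{xy}/4\in[3/4,1]$.

Let $\omega(S)$ be the total edge weight within $S$. The sum of squared errors of $S$ is $(|S|-1)/2-\omega(S)/(4|S|)$, and Ward's linkage is its increase under a merge. Hence $\zeta_W(A,B)=1/2-\gamma(A,B)/4$, where the \emph{gain} is
\[
\gamma(A,B)=\frac{\omega(A\cup B)}{|A|+|B|}-\frac{\omega(A)}{|A|}-\frac{\omega(B)}{|B|}.
\]

Consider the intended run at depth $j$. Its merges have gains $\omega_{3j}/2$, $\omega_{3j+1}/2$ and
\[
\gamma(\{p,a\},\{b\})=\omega_{3j}/2-4\sigma/3=\omega_{3j+3}/2+\sigma/6 .
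\]
We check that, until this depth is finished, every other pair has gain at least $\sigma/6$ below some available intended merge.

Two singletons joined by an unintended edge of depth $j$ lose by at least $\sigma/2$ to the intended merge of their own gadget. Singletons joined by a deeper edge have gain at most $\omega_{3j+3}/2$. Non-adjacent singletons have gain $0$, and no shallower edge joins two singletons.

The only cycles of the graph are the triangles $\{p,a,b\}$, and all current clusters are connected. So apart from the pairs $(\{p,a\},\{b\})$, two clusters are joined by at most one edge. If they are not both singletons, their gain is at most $1/(|A|+|B|)\le1/3<\omega_{3j+3}/2$. This completes the check.

Now replace each point by $24/\sigma=720h$ coincident copies. Clusters at distinct locations have linkage at least $3/8$, so an $\eps$-run first merges all copies of each point. After that, linkages are those above multiplied by $24/\sigma$, and every unintended pair exceeds the minimum by at least $1$. Thus every $\eps$-run follows the intended run.

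The dataset has $O(h2^h)$ points. Moving the switch takes $O(h)$ updates and, by Lemma~\ref{lem:disjoint}, forces $\Omega(2^h)$ relinks. With $h$ as large as $n$ allows, the cost is $\Omega(2^h/h)=\Omega(n/\log^2n)$. \qed

\end{document}
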